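# An Elman-type estimate for the error of GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unrestarted GMRES in exact arithmetic. If the field of values excludes the origin, the residual estimate of Beckermann, Goreinov, and Tyrtyshnikov also holds for the Euclidean norm of the error $e_k$, with the same convergence factor and no larger constant. No condition number enters, and our bound is sharp up to a factor less than 10. The proof rests on a quasi-optimality property of GMRES, valid for every nonsingular matrix whose field of values does not contain the origin in its interior. For these matrices we also show that $\|e_k\|\le 5\|e_0\|^{1/3}\|e_j\|^{2/3}$ whenever $j\le k$, and that the exponent $2/3$ is optimal.

**Key words.** GMRES, error norm, field of values, quasi-optimality, Faber polynomials

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

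Let $x_k$ be the iterates of GMRES [17] for a nonsingular system $Ax=b$, computed in exact arithmetic and without restarts. We write $r_k=b-Ax_k$ for the residuals, $e_k=x-x_k$ for the errors, and $\|\cdot\|$ for the Euclidean and the spectral norm. If the field of values $W(A)=\{(Ay,y):\|y\|=1\}$ does not contain the origin, Elman's estimate [6] reads

$$
\frac{\|r_k\|}{\|r_0\|}\le\sin^k(\beta),\qquad \cos(\beta)=\frac{\operatorname{dist}(0,W(A))}{\|A\|}. \tag{1.1}
$$

Beckermann, Goreinov, and Tyrtyshnikov [2] obtained a smaller convergence factor from the same angle:

$$
\frac{\|r_k\|}{\|r_0\|}\le\Big(2+\frac2{\sqrt3}\Big)(2+\gamma_\beta)\,\gamma_\beta^k,\qquad \gamma_\beta=2\sin\Big(\frac{\beta}{4-2\beta/\pi}\Big). \tag{1.2}
$$

The constant was lowered to $2+\gamma_\beta$ in [1]. For further developments see [7], and see [5] for the bound which follows from the recent proofs of Crouzeix's conjecture [12, 14].

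All these results concern the residual. The usual passage to the error costs the condition number $\kappa=\|A\|\,\|A^{-1}\|$:

$$
\frac{\|e_k\|}{\|e_0\|}\le\kappa\,\frac{\|r_k\|}{\|r_0\|}\le\frac1{\cos(\beta)}\,\frac{\|r_k\|}{\|r_0\|}. \tag{1.3}
$$

This loss is largest for $\beta$ near $\pi/2$, the case for which (1.2) is most useful. There (1.2) and (1.3) allow the error to grow by a factor of order $1/\cos(\beta)$. They guarantee that it is halved only after a number of steps of order $|\log\cos(\beta)|/\cos(\beta)$. Does GMRES really behave in this way?

More is known for hermitian positive definite matrices. The errors of conjugate gradients and of MINRES decrease monotonically [11, 8], and the theory of ill-posed problems provides estimates free of $\kappa$ [16, 10]. On the other hand, Chen and Persson [4] showed that the Euclidean error of conjugate gradients can exceed the smallest error available in the Krylov space by a factor of order $\sqrt\kappa$. For general matrices there are formulas and a posteriori estimates for $\|e_k\|$ [15], but we know of no published a priori bound in terms of $\beta$ which avoids the loss in (1.3).

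Here we show that the factor $1/\cos(\beta)$ can be removed altogether. We then determine how much of the monotonicity of the error survives for nonhermitian matrices.

## 2. Main result.

**Theorem 2.1.** *Let $0\notin W(A)$, and let $\beta\in(0,\pi/2)$ be given by (1.1). Then for all $k\ge1$*

$$
\|e_k\|\le(6+2\sqrt3\,\gamma_\beta)\,\gamma_\beta^k\,\|e_0\|. \tag{2.1}
$$

*Conversely, for each $\beta\in(0,\pi/2)$ and $k\ge1$ there are a matrix with this angle and an $e_0\ne0$ such that $\|e_k\|\ge\gamma_\beta^k\|e_0\|$.*

The constant in (1.2) exceeds the one in (2.1) by $(4/\sqrt3-2)(1-\gamma_\beta)>0$. Hence (1.2) remains true with errors in place of residuals. Since $6+2\sqrt3<10$, the theorem determines the worst-case error up to a factor 10, uniformly in $k$ and $\beta$.

The main step in the proof is a bound which does not involve $\beta$. With $\mathcal K_k=\operatorname{span}(r_0,\dots,A^{k-1}r_0)$ and $\mathcal K_0=\{0\}$, put

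$$
D_k:=\operatorname{dist}(e_0,A^2\mathcal K_{k-1})=\min\{\|p(A)e_0\|:\ \deg p\le k+1,\ p(0)=1,\ p'(0)=p''(0)=0\}.
$$

**Theorem 2.2.** *Let $A$ be nonsingular, and suppose that $0$ is not an interior point of $W(A)$. Then for all $k\ge1$*

$$
\|e_k\|\le\sqrt3\,D_k\le\sqrt3\,\|e_0\|. \tag{2.2}
$$

*If $A$ and $r_0$ are real and $A+A^T$ is semidefinite, then $\sqrt3$ may be replaced by $\sqrt2$.*

Thus GMRES is quasi-optimal in the error norm, provided that the competing polynomials satisfy two additional conditions at the origin. Some examples with $k=1$ show that there is little room for improvement.

(a) *The constant $\sqrt2$ cannot be replaced by $1.35$.* Take
$$A^{-1}=\begin{bmatrix}64&-120\\40&25\end{bmatrix},\qquad r_0=\begin{bmatrix}8\\5\end{bmatrix}.$$
The symmetric part is positive semidefinite. We find $r_1=(0,5)^T$, $e_0=(-88,445)^T$, and $e_1=(-600,125)^T$, so that $\|e_1\|>1.35\|e_0\|$.

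(b) *Neither of the two additional conditions can be dropped.* If $A$ is the plane rotation by $\pi/2$ and $e_0$ is real, then $e_1=e_0$, whereas $(I+A^2)e_0=0$. If $A=\operatorname{diag}(1,N)$ and $e_0=(1,N^{-2})^T$, then $\|e_1\|\to1/2$ and $(I-A)e_0\to0$ as $N\to\infty$.

(c) *The hypothesis on $W(A)$ is needed.* For $A=\begin{bmatrix}\varepsilon&1\\0&\varepsilon\end{bmatrix}$ and $e_0=(0,1)^T$ we have $\|e_1\|\sim1/(2\varepsilon)$ as $\varepsilon\to0$. A suitable multiple of $A$ has its field of values in any prescribed neighborhood of $0$.

(d) *There is no analogue for the Galerkin method FOM.* For $A=\begin{bmatrix}\varepsilon&1\\-1&\varepsilon\end{bmatrix}$ and real $e_0$, its first error has norm $\|e_0\|/\varepsilon$.

We prepare the proofs by fixing some notation. Call $A$ *accretive* if $A+A^*$ is positive semidefinite. Multiplying the system by a nonzero scalar does not change the iterates. Since $W(A)$ is convex, we may therefore assume that $A$ is accretive, and then so is $B:=A^{-1}$. Recall that $r_k$ is the component of $r_0$ orthogonal to $A\mathcal K_k$.

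The idea is to run through the Krylov space backwards. Let $k\ge1$ and $r_k\ne0$, so that $\dim\mathcal K_{k+1}=k+1$. Put $v=A^kr_0$, and let $v_1,\dots,v_{k+1}$ be obtained by the Gram–Schmidt process from $v,Bv,\dots,B^kv=r_0$. Then

$$
A\mathcal K_k=\operatorname{span}(v_1,\dots,v_k),\qquad A^2\mathcal K_{k-1}=\operatorname{span}(v_1,\dots,v_{k-1}).
$$

The compression $H=[h_{ij}]$ of $B$ to $\mathcal K_{k+1}$, with $h_{ij}=(Bv_j,v_i)$, is upper Hessenberg with positive subdiagonal. Denoting by $\xi_i$ the canonical basis vectors, we write

$$
H=\begin{bmatrix}H_0&m\\ h\,\xi_k^T&d\end{bmatrix},\qquad t=\operatorname{tr}H_0,\qquad a=\tfrac12\big(t^2+\operatorname{tr}(H_0^2)\big)+h\,m_k. \tag{2.3}
$$

Here $H_0$ has order $k$, $h>0$, and $m_k$ is the last entry of $m$. Finally, let $f$ be the component of $Bv_{k+1}$ orthogonal to $\mathcal K_{k+1}$.

**Lemma 2.3.** *We have $r_k=\|r_k\|\,v_{k+1}=p_k(A)r_0$ with $p_k(z)=\det(I-zH_0)$, and*

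$$
(e_0,v_{k+1})=\|r_k\|\operatorname{tr}H=\|r_k\|\,(t+d), \tag{2.4}
$$

$$
\frac{\|e_k\|^2}{\|r_k\|^2}=\|m\|^2+|d|^2+\|f\|^2,\qquad \frac{D_k^2}{\|r_k\|^2}=|t+d|^2+\frac{|a|^2}{h^2}+\|f\|^2. \tag{2.5}
$$

*Proof.* Put $\Pi=h_{21}h_{32}\cdots h_{k+1,k}$. The vector $r_0=B^kv$ has coordinates $\|v\|H^k\xi_1$, the last of which is $\|v\|\Pi$. Hence $r_k=\|v\|\Pi\,v_{k+1}$. Since $e_k=Br_k$, the first identity in (2.5) follows.

Let $\chi$ be the characteristic polynomial of $H_0$. The vector $\chi(B)v=p_k(A)r_0$ lies in $r_0+A\mathcal K_k$, and it is orthogonal to $A\mathcal K_k$ by the Cayley–Hamilton theorem. Thus it equals $r_k$.

Next, $e_0=Br_0$ is the sum of $\|r_k\|f$ and of the vector with coordinates $\|v\|H^{k+1}\xi_1$. By Cramer's rule, the last two entries of $(I-zH)^{-1}\xi_1$ are

$$
\frac{\Pi}{h}\,\frac{z^{k-1}(1-zd)}{\det(I-zH)}\qquad\text{and}\qquad\frac{\Pi\,z^k}{\det(I-zH)}.
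$$

Moreover,

$$
\frac1{\det(I-zH)}=1+z\operatorname{tr}H+\frac{z^2}{2}\big((\operatorname{tr}H)^2+\operatorname{tr}(H^2)\big)+O(z^3),
$$

with $\operatorname{tr}(H^2)=\operatorname{tr}(H_0^2)+2hm_k+d^2$. Comparing the coefficients of $z^{k+1}$, we obtain (2.4) and $(e_0,v_k)=\|r_k\|\,a/h$. As $D_k$ is the norm of the component of $e_0$ orthogonal to $v_1,\dots,v_{k-1}$, the second identity in (2.5) follows. ∎

*Proof of Theorem 2.2.* We may assume that $r_k\neq0$ and that $H$ is accretive. Write $H_0=P+iS$ with hermitian $P$ and $S$. Write also $t=\tau+i\sigma$ and $d=\mu+i\delta$ with real $\tau,\sigma,\mu,\delta$. Since

$$
H+H^*=\begin{bmatrix}2P&m+h\xi_k\\(m+h\xi_k)^*&2\mu\end{bmatrix}
$$

is positive semidefinite, we have $\|P\|\le\operatorname{tr}P=\tau$ and

$$
4\tau\mu\ge\|m+h\xi_k\|^2=\|m\|^2+2h\operatorname{Re}m_k+h^2. \tag{2.6}
$$

Furthermore, $\operatorname{Re}\operatorname{tr}(H_0^2)=\operatorname{tr}(P^2)-\operatorname{tr}(S^2)\le\tau^2$. Together with $|a/h+h/2|^2\ge0$, this gives

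$$
\frac{|a|^2}{h^2}\ge-\operatorname{Re}a-\frac{h^2}4\ge\frac{\sigma^2}2-\tau^2-h\operatorname{Re}m_k-\frac{h^2}4 .
$$

We add $|t+d|^2=(\tau+\mu)^2+(\sigma+\delta)^2$. Using (2.6) and the inequality $(\sigma+\delta)^2+\sigma^2/2\ge\delta^2/3$, we find

$$
\begin{aligned}
|t+d|^2+\frac{|a|^2}{h^2}&\ge2\tau\mu-h\operatorname{Re}m_k-\frac{h^2}4+\mu^2+\frac{\delta^2}3\\
&\ge\frac{\|m\|^2}2+\mu^2+\frac{\delta^2}3 .
\end{aligned}
$$

The last expression is at least $(\|m\|^2+|d|^2)/3$. For real data $\delta=0$, and it is at least $(\|m\|^2+|d|^2)/2$. We conclude by (2.5), and by taking $p=1$ in the definition of $D_k$. ∎

Theorem 2.2 will take care of the steps for which $\gamma_\beta^k$ is not yet small. For the later steps we use Faber polynomials, as in [1, 2], but we now need a polynomial with a zero and a large derivative at the origin.

Let $K\supset W(A)$ be compact and convex, with more than one point and with $0\notin K$. Let $\phi$ map $\overline{\mathbb C}\setminus K$ conformally onto $\{|w|>1\}$, with $\phi(\infty)=\infty$ and $\phi(0)=1/\gamma>1$, and let $\psi$ be its inverse. The Faber polynomial $F_j$ is the polynomial part of $\phi^j$ at infinity. For a polynomial $g(w)=\sum_jg_jw^j$ we put

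$$
\mathcal Fg=2g_0+\sum_{j\ge1}g_jF_j,\qquad\|g\|_\infty=\max_{|w|=1}|g(w)|.
$$

We need two known estimates:

$$
\|(\mathcal Fg)(A)\|\le2\|g\|_\infty,\qquad\quad|(\mathcal Fg)(z)-g(\phi(z))|\le\|g\|_\infty\quad(z\notin K). \tag{2.7}
$$

The first is due to Beckermann and Reichel [3, Theorem 2.1]. The second is stated for monomials in [13, Theorem 2], and the same argument applies to all $g$. Indeed, if $\partial K$ is analytic and $z\in\partial K$, the jump relation for the double layer potential gives

$$
(\mathcal Fg)(z)-g(\phi(z))=\frac1\pi\int_{\partial K\setminus\{z\}}g(\phi(\zeta))\,d\arg(\zeta-z).
$$

By convexity, the right-hand side is an average of values of $g$ on the unit circle. The left-hand side is analytic outside $K$, including at infinity, so the maximum principle applies. A general $K$ is treated by using the convex level curves $|\phi|=R$ and letting $R\to1$.

**Lemma 2.4.** *For all $k\ge1$,*

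$$
\|e_k\|\le\big(3Y(K)+2\sqrt3\,\gamma\big)\,\gamma^k\,\|e_0\|,\qquad Y(K):=\frac{1-\gamma^2}{\gamma\,|\phi'(0)|\operatorname{dist}(0,K)}.
$$

*Proof.* We first show that

$$
(1-2\gamma^{k+1})\,\|e_k\|\le3Y(K)\,\gamma^k\,\|e_0\|. \tag{2.8}
$$

We may suppose that $\epsilon:=\gamma^{k+1}<1/2$. Consider the polynomial of degree $k+1$

$$
g(w)=\frac{1-\gamma w}{w-\gamma}\,(w^{k+1}-\epsilon).
$$

It satisfies

$$
\|g\|_\infty\le1+\epsilon,\qquad g(1/\gamma)=0,\qquad|g'(1/\gamma)|=\frac{\gamma^2}{1-\gamma^2}\,(1+\epsilon)(\epsilon^{-1}-1).
$$

By (2.7), the function $G=(\mathcal Fg)\circ\psi-g$ is analytic and bounded by $1+\epsilon$ in $|w|>1$. The Schwarz–Pick lemma yields $|G'(1/\gamma)|\le(1+\epsilon)\gamma^2/(1-\gamma^2)$. Hence the polynomial $q=\mathcal Fg-G(1/\gamma)$, of degree at most $k+1$, satisfies

$$
q(0)=0,\qquad\|q(A)\|\le3(1+\epsilon),\qquad|q'(0)|\ge\frac{\gamma^2|\phi'(0)|}{1-\gamma^2}\,(1+\epsilon)(\epsilon^{-1}-2).
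$$

Now $p(z)=q(z)/(zq'(0))$ has degree at most $k$, and $p(0)=1$. Therefore

$$
\operatorname{dist}(0,K)\,\|e_k\|\le\|r_k\|\le\|p(A)r_0\|=\frac{\|q(A)e_0\|}{|q'(0)|},
$$

which proves (2.8). It remains to add the inequality $2\gamma^{k+1}\|e_k\|\le2\sqrt3\,\gamma^{k+1}\|e_0\|$, which comes from Theorem 2.2. ∎

Let $K_\beta=\{z:|z|\le1,\ \operatorname{Re}z\ge\cos(\beta)\}$. It is shown in [2, Lemma 2.2] that $\gamma=\gamma_\beta$ for this set.

**Lemma 2.5.** *For every $K$ as above, $Y(K)\le(1+\gamma)^2$. Moreover, $Y(K_\beta)\le2$.*

*Proof.* Let $z\in K$. Since the level curves of $|\phi|$ are convex, the function $w\psi'(w)/(\psi(w)-z)$ has positive real part in $|w|>1$. It equals $1$ at infinity, so its modulus at $w=1/\gamma$ is at most $(1+\gamma)/(1-\gamma)$. Choosing $z$ closest to $0$ gives the first claim.

As in [2], the function

$$
T(z)=\Big(e^{i(\pi-\beta)}\,\frac{z-e^{i\beta}}{z-e^{-i\beta}}\Big)^{\pi/(2\pi-\beta)}
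$$

maps the complement of $K_\beta$ conformally onto the upper half-plane. At the origin,

$$
\operatorname{Im}T(0)=\sin\Big(\pi\,\frac{\pi-2\beta}{2\pi-\beta}\Big)\le\pi\,\frac{\pi-2\beta}{2\pi-\beta},\qquad|T'(0)|=\frac{2\pi\sin(\beta)}{2\pi-\beta}.
$$

The conformal invariance of the hyperbolic metric gives

$$
\frac{\gamma_\beta^{-2}-1}{|\phi'(0)|}=\frac{2\operatorname{Im}T(0)}{|T'(0)|}\le\frac{\pi-2\beta}{\sin(\beta)}.
$$

Since $\sin(s)\ge s(\pi-s)/\pi$ on $[0,\pi]$, it follows that

$$
Y(K_\beta)\le2\gamma_\beta\,\frac{\pi-2\beta}{\sin(2\beta)}\le\frac{\pi\gamma_\beta}{\beta}.
$$

It remains to check that $\gamma_\beta\le2\beta/\pi$. In terms of $y=\beta/(4-2\beta/\pi)\in(0,\pi/6)$, this inequality reads $(\pi+2y)\sin(y)\le4y$. It holds because its left-hand side is convex on $[0,\pi/6]$ and there is equality at both endpoints. ∎

*Proof of Theorem 2.1.* After multiplying the system by a scalar, we have $W(A)\subset K_\beta$. Then (2.1) follows from Lemmas 2.4 and 2.5.

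The lower bound is obtained by a standard argument. Let $\omega$ be the harmonic measure of $\overline{\mathbb C}\setminus K_\beta$ at $0$. If $\deg p\le k$ and $p(0)=1$, then $|p/\phi^k|^2$ is subharmonic in this domain, whence $\int|p|^2\,d\omega\ge\gamma_\beta^{2k}$.

By Carathéodory's theorem, some finitely supported probability measure on $\partial K_\beta$ has the same moments $\int z^i\bar z^j$ as $\omega$ for $i,j\le k$. Let $A$ be diagonal, with the nodes of this measure and $e^{\pm i\beta}$ as entries. Let $e_0$ consist of the square roots of the weights, followed by two zeros. Then $A$ has angle $\beta$, and $\|p(A)e_0\|\ge\gamma_\beta^k\|e_0\|$ for all such $p$. In particular, this holds for the GMRES polynomial. ∎

We add two consequences. The second allows one to transfer to the error any estimate of $\|p(A)\|$, including those which describe superlinear convergence, at the price of tripling the number of steps.

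**Corollary 2.6.** (i) *Let $K\supset W(A)$ be compact and convex, with more than one point and $0\notin K$, and let $\gamma=1/|\phi(0)|$. Then*

$$
\|e_k\|\le\big(3(1+\gamma)^2+2\sqrt3\,\gamma\big)\gamma^k\|e_0\|\le16\,\gamma^k\|e_0\|.
$$

(ii) *Let $A$ be as in Theorem 2.2, and let $p$ be a polynomial of degree at most $j$ with $p(0)=1$ and $\|p(A)\|\le1$. Then $\|e_k\|\le7\sqrt3\,\|p(A)e_0\|$ for all $k\ge3j-1$.*

*Proof.* Part (i) follows from Lemmas 2.4 and 2.5. For (ii), use the polynomial $1-(1-p)^3=(3-3p+p^2)\,p$ in the definition of $D_k$. ∎

## 3. Loss of monotonicity.

In view of (2.2) and of the hermitian positive definite case, one might expect that $\|e_k\|\le C\|e_j\|$ for all $j\le k$, with an absolute constant $C$. This is false, but only a third of the correct digits can be lost again, up to an additive constant.

**Theorem 3.1.** *Let $A$ be nonsingular, and suppose that $0$ is not an interior point of $W(A)$. Then*

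$$
\|e_k\|\le5\,\|e_0\|^{1/3}\,\|e_j\|^{2/3},\qquad0\le j\le k. \tag{3.1}
$$

*For $\vartheta>2/3$ there is no constant $C$ such that $\|e_2\|\le C\|e_0\|^{1-\vartheta}\|e_1\|^{\vartheta}$ for all real $3\times3$ systems with $0\notin W(A)$.*

The proof needs a bound for the real part of $t=-p_j'(0)$. This derivative also governs Nemirovskii's analysis of the self-adjoint case [16, 10]. The comparison with a shifted system used below goes back to Frommer and Glässner [9].

**Lemma 3.2.** *Let $A$ be nonsingular and accretive, $j\ge1$, and $r_j\ne0$. Let $\tau=\operatorname{Re}t$, with $t$ as in (2.3) for step $j$. Then*

$$
(\tau\|r_j\|)^3\le\tfrac{27}2\,\|e_0\|^2\,\|e_j\|.
$$

*Proof.* Put $u=r_j/\|r_j\|$. For $\alpha>0$, let $R=\alpha(A+\alpha I)^{-1}$ and $L=I-R=A(A+\alpha I)^{-1}$. Accretivity implies $\|L\|\le1$ and $\|R^*u\|^2\le\operatorname{Re}(Ru,u)$. Since $R=\alpha LB$, we get

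$$
\|R^*u\|^2\le\|Ru\|\le\alpha\|Bu\|=\alpha\,\|e_j\|/\|r_j\|. \tag{3.2}
$$

The eigenvalues of $H_0$ have nonnegative real parts, so that $|p_j(-\alpha)|=|\det(I+\alpha H_0)|\ge1$. The polynomial $1-p_j(z)/p_j(-\alpha)$ is divisible by $z+\alpha$. Hence $Lr_0-Lr_j/p_j(-\alpha)$ belongs to $A\mathcal K_j$, which is orthogonal to $u$. It follows that $|(Lr_0,u)|\le\|r_j\|$.

We also have $(r_0,u)=\|r_j\|$, and $\operatorname{Re}(e_0,u)\ge\tau\|r_j\|$ by (2.4). The identity $Re_0=e_0-(r_0-Lr_0)/\alpha$ and (3.2) now give

$$
\Big(\tau-\frac2\alpha\Big)\|r_j\|\le|(Re_0,u)|\le\|e_0\|\Big(\frac{\alpha\|e_j\|}{\|r_j\|}\Big)^{1/2}.
$$

If $\tau>0$, we choose $\alpha=6/\tau$. If $\tau=0$, there is nothing to prove. ∎

*Proof of Theorem 3.1.* By Theorem 2.2, we may assume that $1\le j<k$ and $r_k\ne0$. For fixed $r_0$, the errors for $A+\varepsilon I$ depend continuously on $\varepsilon$ near $0$. So we may also assume that $M=(B+B^*)/2$ is positive definite.

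Let $Q$ be the orthogonal projector onto $\mathcal V=A\mathcal K_j$, and put $Q^\perp=I-Q$. The compression $\tilde B$ of $B$ to $\mathcal V^\perp$ has a positive definite hermitian part, and so does $\tilde A=\tilde B^{-1}$.

We claim that the steps after the $j$th are GMRES steps for $\tilde A$. For $j\le l\le k$, let $\mathcal W_l$ be the orthogonal complement of $\mathcal V$ in $A\mathcal K_l$, which has dimension $l-j$. For $l>j$ we have

$$
B\mathcal W_l\subset\mathcal K_l=\operatorname{span}(r_0)+A\mathcal K_{l-1}.
$$

Since $Q^\perp r_0=r_j$, it follows that $\tilde B\mathcal W_l\subset\operatorname{span}(r_j)+\mathcal W_{l-1}$, and counting dimensions gives equality. By induction,

$$
\mathcal W_l=\operatorname{span}(\tilde Ar_j,\dots,\tilde A^{l-j}r_j).
$$

Thus $r_k$ is the residual after $k-j$ steps of GMRES for $\tilde A$ with initial residual $r_j$. The initial and final errors of that process are $\tilde Br_j=Q^\perp e_j$ and $\tilde Br_k=Q^\perp e_k$. Theorem 2.2 therefore yields

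$$
\|Q^\perp e_k\|\le\sqrt3\,\|Q^\perp e_j\|. \tag{3.3}
$$

Applied to the same process, (2.4) shows that the compression of $M$ to $\operatorname{span}(r_j)+\mathcal W_k$ has trace at most $\|e_j\|/\|r_k\|$. This space contains the vector

$$
y=r_k-\theta r_j,\qquad\theta=\|r_k\|^2/\|r_j\|^2\le1,
$$

which is orthogonal to $r_j$ and satisfies $\|y\|\le\|r_k\|$. Consequently,

$$
(My,y)\le\|r_k\|\,\|e_j\|\le\|r_j\|\,\|e_j\|. \tag{3.4}
$$

Next, $y$ is orthogonal to $\operatorname{span}(r_j)+\mathcal V=\mathcal K_{j+1}$, which contains $B\mathcal V=\mathcal K_j$. This means that $QB^*y=0$, and hence

$$
Qe_k=\theta\,Qe_j+QBy=\theta\,Qe_j+2QMy.
$$

With $\tau=\operatorname{tr}(QMQ)$, which is the quantity of Lemma 3.2, we have $\|QMy\|^2\le\tau\,(My,y)$. Combining this with (3.3), (3.4), and Lemma 3.2, we obtain

$$
\begin{aligned}
\|e_k\|&\le\sqrt3\,\|e_j\|+2\big(\tau\|r_j\|\,\|e_j\|\big)^{1/2}\\
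&\le\sqrt3\,\|e_j\|+2\,(27/2)^{1/6}\,\|e_0\|^{1/3}\|e_j\|^{2/3}.
\end{aligned}
$$

Since $\sqrt3+2(27/2)^{1/6}<5$, this proves (3.1) when $\|e_j\|\le\|e_0\|$. Otherwise (3.1) follows directly from (2.2).

To see that the exponent is optimal, take $N>0$ and

$$
A^{-1}=B=\begin{bmatrix}N^2&0&2N\\2N&1&0\\0&2&1\end{bmatrix},\qquad r_0=\begin{bmatrix}N\\2\\0\end{bmatrix}.
$$

Here $\det B=9N^2$, and $B+B^T=2ss^T$ with $s=(N,1,1)^T$. Since $B\xi_1=Nr_0$, we have $A\mathcal K_1=\operatorname{span}(\xi_1)$ and $\mathcal K_2=\operatorname{span}(\xi_1,\xi_2)$. Thus $A\mathcal K_2=\{y:2y_2+y_3=0\}$. It follows that $r_1=(0,2,0)^T$ and $r_2=\frac45(0,2,1)^T$, and therefore

$$
e_0=\begin{bmatrix}N^3\\2N^2+2\\4\end{bmatrix},\qquad e_1=\begin{bmatrix}0\\2\\4\end{bmatrix},\qquad e_2=\frac45\begin{bmatrix}2N\\2\\5\end{bmatrix}.
$$

As $N\to\infty$, the three norms are of exact order $N^3$, $1$, and $N$, which excludes every $\vartheta>2/3$. Replacing $A$ by $A+\varepsilon I$, with $\varepsilon=\varepsilon(N)>0$ small enough, preserves these orders and ensures that $0\notin W(A)$. ∎

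## References

[1] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Acad. Sci. Paris, Sér. I Math., 340 (2005), pp. 855–860.

[2] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 772–778.

[3] B. Beckermann and L. Reichel, *Error estimates and evaluation of matrix functions via the Faber transform*, SIAM J. Numer. Anal., 47 (2009), pp. 3849–3883.

[4] T. Chen and D. Persson, *Optimal near-optimality bounds for the Lanczos method for matrix functions*, preprint, arXiv:2608.07160, 2026.

[5] M. Crouzeix and A. Greenbaum, *Update to: Spectral sets: Numerical range and beyond*, preprint, arXiv:2609.22460, 2026.

[6] H. C. Elman, *Iterative Methods for Sparse Nonsymmetric Systems of Linear Equations*, Ph.D. thesis, Yale University, New Haven, CT, 1982.

[7] M. Embree, *Extending Elman's bound for GMRES*, preprint, arXiv:2312.15022.

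[8] D. C.-L. Fong and M. A. Saunders, *CG versus MINRES: An empirical comparison*, SQU J. Sci., 17 (2012), pp. 44–62.

[9] A. Frommer and U. Glässner, *Restarted GMRES for shifted linear systems*, SIAM J. Sci. Comput., 19 (1998), pp. 15–26.

[10] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[11] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Research Nat. Bur. Standards, 49 (1952), pp. 409–436.

[12] S. Jin, *The numerical range is a 2-spectral set*, preprint, Preprints.org, 2026, doi:10.20944/preprints202607.1919.v4.

[13] T. Kövari and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z., 99 (1967), pp. 193–206.

[14] E. Lorist and F. L. Schwenninger, *A solution to Crouzeix's conjecture*, preprint, arXiv:2608.03841, 2026.

[15] G. Meurant, *Estimates of the norm of the error in solving linear systems with FOM and GMRES*, SIAM J. Sci. Comput., 33 (2011), pp. 2686–2705.

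[16] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), no. 2, pp. 7–16.

[17] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.
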